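# Instance-Optimal Stopping of Monte Carlo Methods for Top-k Personalized PageRank Baskets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random walks are needed to find all but a fraction $\alpha$ of the $k$ nodes with the largest Personalized PageRank. Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol gave a sufficient number, which depends on unknown PageRank values and can be far from necessary. We construct a stopping rule that needs no information about the graph and attains the required expected precision. Once $\alpha k$ exceeds a doubly logarithmic threshold, the rule is optimal on every graph, up to factors arbitrarily close to one in the number of walks and in $\alpha$. The comparison is with all methods that observe end points, including those told the PageRank values in advance. The main tool is an estimator of the number of erroneous elements in the current answer. We also show that, in the worst case, no local graph algorithm saves asymptotically more than a factor $e$ over Monte Carlo.

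**Key-words:** Personalized PageRank, Monte Carlo Methods, Stopping Rules, Instance Optimality

## 1 Introduction

Personalized PageRank is the law of the end point of a random walk that leaves a seed node and is killed after a geometric number of steps. It serves as a proximity measure in Web search, graph partitioning and name disambiguation. Such applications usually need only the $k$ nodes with the largest values $\pi_1\ge\dots\ge\pi_k$, and they tolerate some number $l=\alpha k$ of errors. The Monte Carlo End Point method simulates $m$ walks and reports the $k$ most frequent end points. Our choice of $m$ rests on two observations.

**Observation 1:** To know that an answer contains few errors, we need neither locate the errors nor estimate any single PageRank value accurately.

**Observation 2:** The number of errors can be estimated from a control sample much smaller than the sample that produced the answer.

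Our starting point is Theorem 5.1 of Avrachenkov et al. [1]. It assumes that every top-$k$ node receives at least $ma$ visits and that $\pi_{k+1}=(1-\varepsilon)a$. It concludes that
$$m>\frac{2}{a\varepsilon^2}\log\frac1{\varepsilon\pi_{k+1}\alpha k}\tag{1}$$
runs give $\mathsf E M_1>(1-\alpha)k$, where $M_1$ is a surrogate for the number $M_0$ of correct elements. A stopping rule is also suggested there, without proof. In [2] the walk is stopped on an estimate of the number of correct elements, but the nodes are ranked by degree, which is observed exactly. TopPPR [3] guarantees a prescribed precision by combining walks with push operations, and [4] identifies the most probable values of a distribution sequentially. Both use simultaneous confidence intervals and so pay a logarithmic factor. Jiang et al. [5] showed that estimating all values above $a$ in a large graph takes $\Theta(a^{-1}\log(1/a))$ queries in the worst case, for constant accuracy and damping. For estimating one value, Bertram et al. [6] obtained instance optimality in the adjacency-list model up to polylogarithmic factors.

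In the present work we replace (1) by a quantity $m^*(l)$ that is both necessary and sufficient on each graph, and we attain it without knowing it. Our main result is Theorem 5.1. For any fixed $\eta\le1/2$ it gives a rule with $\mathsf EM_0\ge(1-\alpha)k$ on every graph with $\pi_k>\pi_{k+1}$. If $l$ is at least a constant times $\log\log m^*$, then with high probability the rule uses at most
$$(1+\eta)\,m^*\big((1-\eta)l\big)\quad\text{runs}.$$
Every method based on end points fails with probability $1-O(e^{-\eta^2l/4})$ if it uses fewer than
$$(1-\eta)\,m^*\big((1+\eta)l\big)\quad\text{runs}.$$
For power laws the rule needs $O(1/\pi_k)$ runs. This removes a factor $k^2\log k$ from (1) and the logarithmic factor from the confidence interval bounds.

Section 3 treats a given number of runs. It adapts classical ranking theory [7, 8] and the comparison of top-$k$ selection with thresholding by Butucea et al. [9, 10]. The main new step is the estimator in Section 4. It uses the idea of estimating a non-smooth functional through polynomial approximation [11, 12, 13]. Here the bias must be small relative to the error probability of each node, however small that probability is. Section 5 gives the stopping rule, and Section 6 considers algorithms that explore the graph freely.

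## 2 Monte Carlo methods

Consider a directed or undirected graph on $n$ nodes with transition matrix $P$, seed $s$ and damping parameter $c$. A *run* starts at $s$. At each step it ends with probability $1-c$ and otherwise moves according to $P$. Its end point has law
$$\pi=(1-c)\mathbf 1_s^T[I-cP]^{-1}.$$
We number the nodes so that $\pi_1\ge\dots\ge\pi_n$, and assume $k<n$ and $\pi_k>\pi_{k+1}$.

**Definition 2.1.** A *basket* is a set of at most $k$ nodes. We write $M_0$ for the number of its elements in $\{1,\dots,k\}$ and call $W=k-M_0$ its *number of errors*.

**Definition 2.2.** An *end point method* observes the names of the end points of independent runs, stops after $T$ runs, and returns a basket of nodes it has seen. It may be randomized.

In lower bounds the method may know the numbers $\pi_1,\dots,\pi_n$, and probabilities are averaged over a uniformly random assignment of names to nodes. For methods that treat names symmetrically, this averaging has no effect.

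**Algorithm 2.1 (Poissonised MC End Point).** Simulate a Poisson number of runs with mean $m$, and let $Y_j$ of them end at $j$. Give node $j$ the *score* $X_j=Y_j+U_j$, where the $U_j$ are independent and uniform on $(0,1)$. Let $\hat x$ be the larger of $1$ and the $(k+1)$-st largest score. Return $\{j:X_j>\hat x\}$.

Thus ties are broken at random and unseen nodes are never returned. The $Y_j$ are independent Poisson variables with means $\lambda_j=m\pi_j$. For a generic score $X=Y+U$ with $Y\sim\mathrm{Poi}(\lambda)$ and for $x\ge1$, put
$$q_x(\lambda)=\mathsf P(X>x).$$
This function of $\lambda$ increases continuously and strictly from $0$ to $1$.

We use three standard facts.

- **(F1)** Bernstein's inequality. A sum of independent terms, each within $K$ of its mean and with total variance at most $v$, deviates from its mean by $t$ or more with probability at most $2\exp\{-t^2/(2v+2Kt/3)\}$.
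- **(F2)** For $\lambda'>\lambda$, the likelihood ratio of a score is proportional to $(\lambda'/\lambda)^{\lfloor X\rfloor}$ and so is nondecreasing in $X$. Hence $X$, conditioned on any interval, increases stochastically with $\lambda$.
- **(F3)** The probability of any event $E$ determined by $X$ is $1$-Lipschitz in $\sqrt\lambda$. Indeed, its derivative in $\lambda$ is $\mathrm{cov}(1_E,Y)/\lambda$, of modulus at most $1/(2\sqrt\lambda)$.

**Illustrating example:** Suppose that $\pi_j$ is proportional to $j^{-\nu}$, with $\nu>0$ and $\alpha$ fixed. With $a=\pi_k$ we have $\varepsilon\sim\nu/k$, so (1) asks for at least order $k^2\log k/\pi_k$ runs. Estimating all values of order $\pi_k$ or more to a small constant relative error, as in [5], gives the bound $O(\log(1/\pi_k)/\pi_k)$. We return to this example below.

## 3 Performance for a given number of runs

For $x\ge1$ we count the nodes on the wrong side of $x$:
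$$A(x)=\#\{i\le k:X_i\le x\},\qquad D(x)=\#\{j>k:X_j>x\}.$$
Let $\bar A(x)$ and $\bar D(x)$ be their means. For $0<l<k$ define
$$w(m)=\min_{x\ge1}\max\{\bar A(x),\bar D(x)\},\qquad m^*(l)=\inf\{m:w(m)\le l\}.\tag{2}$$

**Lemma 3.1.** *Let $W$ be the number of errors of Algorithm 2.1 and let $w=w(m)$.*

*(i) We have $\mathsf P(|W-w|\ge t)\le4\exp\{-t^2/(2w+2t/3)\}$ for $t>0$. Also $|\mathsf EW-w|\le\sqrt{2w}$ and $\mathsf EW\le 2w$. If $w\ge1/2$, then $\mathsf EW\ge w/8$.*

*(ii) The function $w(m)$ is nonincreasing, tends to zero, and satisfies $w(m)\ge k-m$.*

*(iii) The number of errors of any other basket of seen nodes, computed from the same runs, is stochastically at least $W$.*

**Proof.** (i) Almost surely,
$$D(\hat x)\le A(\hat x)=W,\quad\text{with equality if }\hat x>1.\tag{3}$$
Since $A$ is nondecreasing and $D$ is nonincreasing, $W$ lies between $A(x)$ and $D(x)$ for every $x\ge1$. Also $W\ge A(1)$.

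The minimum in (2) is attained either at a point with $\bar A=\bar D=w$, or at $x=1$ with $\bar A=w\ge\bar D$. In both cases, at that point,
$$|W-w|\le\max\{|A-\bar A|,|D-\bar D|\},\qquad W\le A+D.$$
The variables $A$ and $D$ are independent sums of independent indicators, each with variance at most $w$. This and (F1) give the first three claims. Moreover,
$$\mathsf P(W\ge1)\ge(1-e^{-w})^2\ge w^2/(1+w)^2,$$
which is at least $w/8$ for $1/2\le w\le4$. For $w\ge4$ use $w-\sqrt{2w}\ge w/8$.

(ii) We follow the argument of [8]. Let $m'>m$ and $x\ge1$. Take the experiment with mean $m'$ and keep each run with probability $m/m'$. Let $\varphi(X')$ be the probability that a node with score $X'$ has thinned score above $x$. Choose $x'\ge1$ with $q_{x'}(m'\pi_k)=q_x(m\pi_k)$.

The function $1\{X'>x'\}-\varphi(X')$ is nonpositive below $x'$, nonnegative above $x'$, and has mean zero for node $k$. By (F2), its mean is nonnegative for nodes $i\le k$ and nonpositive for nodes $j>k$. Passing from $(m,x)$ to $(m',x')$ therefore increases neither $\bar A$ nor $\bar D$.

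The choice $x=m(\pi_k+\pi_{k+1})/2$ shows that $w(m)\to0$. Finally, $w(m)\ge\bar A(1)=\sum_{i\le k}e^{-m\pi_i}\ge k-m$.

(iii) This is the classical interchange argument [7]. Given the sample, an assignment $\sigma$ of nodes to names has posterior weight proportional to $\prod_v\pi_{\sigma(v)}^{Y_v}$. Suppose a basket contains the name $u$ but not $v$, where $Y_v\ge Y_u$. Pair the assignments that differ by interchanging $u$ and $v$.

Replacing $u$ by $v$ matters only for pairs in which exactly one of the two is a top-$k$ node. In such a pair, the assignment that makes $v$ the top-$k$ node has at least as much weight as the other. The replacement moves the smaller number of errors to that assignment. So it does not decrease the posterior probability of at most $l$ errors, for any $l$. Adding a node to an incomplete basket does not decrease it either. These operations lead to the basket of Algorithm 2.1. $\square$

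We next bound $m^*$ in the parameters of (1). Put
$$\phi(\varepsilon)=-\log(1-\varepsilon)-\varepsilon>\varepsilon^2/2.$$

**Theorem 3.1.** *(i) If $\pi_k\ge a$ and $\pi_{k+1}\le b=(1-\varepsilon)a$ with $0<\varepsilon<1$, then*
$$m^*(l)\le\frac1a\left(\sqrt{\frac{\log(1/(lb))}{\phi(\varepsilon)}}+\frac{\sqrt{2\log(k/l)}}{\varepsilon}\right)^2.\tag{4}$$

*(ii) Fix $\alpha,\varepsilon\in(0,1)$, and let $ka\to0$ and $b/a\to1-\varepsilon$. Consider a probability vector with $k$ entries $a$, with $\lfloor(1-ka)/b\rfloor$ entries $b$, and with at most one further entry. Then*
$$m^*(\alpha k)\sim\frac{\log(1/(ka))}{a\phi(\varepsilon)}.$$

**Proof.** (i) Let $m$ equal the right-hand side of (4). Put $y=ma-\sqrt{2ma\log(k/l)}$ and $x=\lceil y\rceil$. Then
$$y-mb=\varepsilon\sqrt{ma\log(1/(lb))/\phi(\varepsilon)}>0.$$
The Poisson lower tail bound gives $\bar A(x)\le k\exp\{-(ma-y)^2/(2ma)\}=l$.

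Let $e^u=y/(mb)$ and $I(y)=y\log(y/(mb))-y+mb\ge0$. For $j>k$, Markov's inequality and convexity in $\pi_j$ give
$$\mathsf P(Y_j\ge y)\le\frac{e^{m\pi_j(e^u-1)}-1}{e^{uy}-1}\le\frac{\pi_j}b\,\frac{e^{y-mb}-1}{e^{uy}-1}\le\frac{\pi_j}b\,e^{-I(y)}.$$
Since $I(mb)=I'(mb)=0$ and $I''$ decreases, the ratio $I(y)/(y-mb)^2$ decreases. Comparison with $I(ma)=ma\phi(\varepsilon)$ yields $I(y)\ge\log(1/(lb))$. Hence $\bar D(x)\le l$.

(ii) The upper bound follows from (i). Fix $\gamma\in(0,1)$ and put
$$m=(1-\gamma)\frac{\log(1/(ka))}{a\phi(\varepsilon)},\qquad y=\lceil ma+(ma)^{2/3}\rceil.$$
For $x\ge y$, Chebyshev's inequality gives $\bar A(x)\ge(1-o(1))k$. For $x\le y$, Stirling's formula gives
$$\bar D(x)\ge\frac{1-o(1)}b\,\mathsf P(\mathrm{Poi}(mb)=y)=k\,(ka)^{-\gamma+o(1)}.$$
Thus $w(m)>\alpha k$ eventually. $\square$

Compared with (1), the leading term of (4) has a smaller constant and no $\log(1/\varepsilon)$. The second term pays for dropping the assumption that all top-$k$ nodes receive $ma$ visits. On a particular graph, however, $m^*$ can be much smaller than (4).

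**Illustrating example (cont.):** Take $m=y/\pi_k$ and $x=y$ for an integer $y$. Then
$$\bar A(y)\le1+k\int_0^1\mathsf P(\mathrm{Poi}(yu^{-\nu})<y)\,du,\qquad\bar D(y)\le k\int_1^\infty\mathsf P(\mathrm{Poi}(yu^{-\nu})\ge y)\,du.$$
Fix an integer $d>1/\nu$. For $y\ge2d$, the $d$-th factorial moment bounds the second integrand by $(2u^{-\nu})^d$. So both integrals tend to zero as $y\to\infty$, by dominated convergence. Hence $m^*(\alpha k)=O(1/\pi_k)$ for $\alpha k\ge2$, uniformly in $k$ and $n$.

## 4 Estimation of the number of erroneous elements

In this section $\lambda_1\ge\dots\ge\lambda_n\ge0$ are arbitrary. Besides the scores, we observe independent Poisson *control counts* $Z_j$, whose means are a small fixed multiple of the $\lambda_j$.

Fix $x\ge1$ and write $q_j=q_x(\lambda_j)$. For $\theta\in[0,1]$ put
$$\psi_\theta(q)=\min\{\theta(1-q),(1-\theta)q\},\qquad f(\theta)=\sum_j\psi_\theta(q_j)+(1-\theta)(\bar A-\bar D).$$
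Using the first expression in the minimum for $j\le k$ and the second for $j>k$, we get
$$\sum_j\psi_\theta(q_j)\le\theta\bar A+(1-\theta)\bar D.\tag{5}$$
Equality holds at $\theta=q_k$, because $q_j$ is nonincreasing in $j$. Therefore
$$\bar A(x)=\max_{0\le\theta\le1}f(\theta).\tag{6}$$

The right-hand side does not refer to the unknown order of the nodes, since $A(x)-D(x)=k-\#\{j:X_j>x\}$ is observed. It remains to estimate $\psi_\theta(q_j)$. A small absolute bias would not suffice, because it would be multiplied by $n$.

### 4.1 Approximation by polynomials

**Lemma 4.1.** *For all $\beta,K,R,\zeta>0$ there is $C$ with the following property. Let $h(\lambda)$, $\lambda\ge0$, be bounded by $K$ in modulus and $K$-Lipschitz in $\sqrt\lambda$. Suppose that, for some $u\ge0$, it is constant on each of the sets $\{\sqrt\lambda\le u-R\}$ and $\{\sqrt\lambda\ge u+R\}$. Then there is a function $\hat h$ with $|\hat h|\le C$ such that, for all $\lambda\ge0$ and $Z\sim\mathrm{Poi}(\beta\lambda)$,*
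$$|\mathsf E\hat h(Z)-h(\lambda)|\le\zeta.$$

**Proof.** Split $Z$ at random into $N\ge4\beta R^2$ independent Poisson parts with mean $t^2=\beta\lambda/N$. Put $t_0=u\sqrt{\beta/N}$ and $z=\lfloor t_0^2\rfloor$. Let $p(t)$ be the probability that a part exceeds $z$, and let $\omega=\arccos(1-2p)$. Then
$$\frac{d\omega}{dt}=\frac{2t^{2z+1}e^{-t^2}}{z!\sqrt{p(1-p)}}.$$
The function $h$ varies only where $|t-t_0|\le1/2$. We claim that $d\omega/dt\ge e^{-10}$ there.

If $z=0$, this follows from $p\le t^2$ and $t\le3/2$. If $z\ge1$, then $t\ge\sqrt z/2$ and $|t-\sqrt z|\le1$. The inequality $\log v\ge1-1/v$ gives
$$t^2-z-z\log(t^2/z)\le(t^2-z)^2/t^2\le9,$$
and the claim follows from $z!\le e\sqrt z\,(z/e)^z$.

Thus $h$ is $e^{10}K\sqrt{N/\beta}$-Lipschitz in $\omega$. Extend it to an even function on the circle. Jackson's theorem says that an even $K'$-Lipschitz function on the circle is uniformly within $C_*K'/N$ of a cosine polynomial of degree at most $N$, where $C_*$ is absolute. Such a polynomial is an algebraic polynomial $Q(p)$ of degree at most $N$. Here the error is $O(K/\sqrt{\beta N})$, and we fix $N$ so that it is at most $\zeta$.

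Since $|Q|\le K+\zeta$ on $[0,1]$, the coefficients of $Q$ are bounded in terms of $N$, $K$ and $\zeta$. Replace each $p^i$ by the indicator that the first $i$ parts all exceed $z$. This gives a bounded unbiased estimator of $Q(p)$. Its conditional expectation given $Z$ is the required $\hat h$. $\square$

The next lemma estimates a steep ramp, with an error that decays quickly away from the ramp.

**Lemma 4.2.** *For all $\gamma,\kappa\in(0,1)$ there is $C$ with the following property. For $\lambda_0\ge\kappa$ put $d=\lceil2\sqrt{\lambda_0/\kappa}\rceil$ and*
$$\rho(\lambda)=\min\Big\{\frac\lambda{\lambda_0},\frac{\lambda_0}\lambda\Big\}^d,\qquad v(\lambda)=\min\Big\{1,\frac{(\sqrt\lambda-\sqrt{\lambda_0})_+}\kappa\Big\}.$$
*There is a function $\hat v$ with $|\hat v|\le C$ such that, for all $\lambda\ge0$ and $Z\sim\mathrm{Poi}(\gamma\lambda)$,*
$$|\mathsf E\hat v(Z)-v(\lambda)|\le\kappa\rho(\lambda),\qquad\mathsf E\big|\hat v(Z)-1\{\lambda>\lambda_0\}\big|\le C\rho(\lambda).$$

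**Proof.** All constants below depend only on $\gamma$ and $\kappa$. Split $Z$ into three independent Poisson parts $Z',Z'',Z'''$ with mean $\beta\lambda$, where $\beta=\gamma/3$. Put $z=\lceil\beta\lambda_0\rceil+d$ and $p(\lambda)=\mathsf P(Z'\ge z)$. We have
$$\mathsf E[Z'(Z'-1)\cdots(Z'-d+1)]=(\beta\lambda)^d,\qquad\mathsf E\frac1{(Z'+1)\cdots(Z'+d)}\le(\beta\lambda)^{-d}.$$
Apply Markov's inequality to both. Since $z+d\le\beta\lambda_0+3d$ and $d^2\le9\lambda_0/\kappa$, we get
$$p\le\Big(\frac\lambda{\lambda_0}\Big)^d,\qquad1-p\le\Big(\frac{z+d}{\beta\lambda}\Big)^d\le C'\Big(\frac{\lambda_0}\lambda\Big)^d,\qquad C'=e^{27/(\beta\kappa)}.\tag{7}$$
In particular $p(1-p)\le C'\rho$.

There is $p_0>0$ such that $p\ge p_0$ for $\lambda\ge\lambda_0$, and $1-p\ge p_0$ for $\sqrt\lambda\le\sqrt{\lambda_0}+1$. By monotonicity it suffices to check the two end points. At both, $z$ is within a bounded number of standard deviations of the mean, so the central limit theorem covers large $\lambda_0$. For $\lambda_0$ in a bounded subset of $[\kappa,\infty)$ the claim holds because $z\ge1$ is bounded.

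Define
$$h=\frac v{\max\{p,p_0\}}-\frac{1-v}{\max\{1-p,p_0\}}.$$
The maxima equal $p$ and $1-p$ whenever the corresponding numerators are nonzero. Hence
$$v=p+p(1-p)h.$$
By (F3), $h$ is bounded and Lipschitz in $\sqrt\lambda$, uniformly in $\lambda_0$.

As $R\to\infty$, Chebyshev's inequality shows that $p\to0$ on $\{\sqrt\lambda\le\sqrt{\lambda_0}-R\}$ and $p\to1$ on $\{\sqrt\lambda\ge\sqrt{\lambda_0}+R\}$, uniformly in $\lambda$ and $\lambda_0$. So $h$ tends uniformly to $-1$ and $1$ on these two sets. Fix $R$ so large that freezing $h$ at its boundary values on these sets changes it by at most $\kappa/(2C')$. Lemma 4.1, applied to the frozen function, gives a bounded $\hat h$ with $|\mathsf E\hat h(Z''')-h|\le\kappa/C'$.

Now put
$$\hat v=1\{Z'\ge z\}+1\{Z'\ge z,\ Z''<z\}\,\hat h(Z''').$$
Its bias is $p(1-p)(\mathsf E\hat h-h)$, of modulus at most $\kappa\rho$. Also $\mathsf E|\hat v|\le Cp$ and $\mathsf E|\hat v-1|\le C(1-p)$, so (7) gives the second inequality. Taking the conditional expectation given $Z$ preserves all the bounds. $\square$

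### 4.2 The contribution of one node

**Lemma 4.3.** *For every $\gamma\in(0,1/2)$ there is $C$ with the following property. For all $x\ge1$ and $\theta\in[\gamma,1-\gamma]$ there is a function $g=g_{x,\theta}$ with $|g|\le C$ such that, for all $\lambda\ge0$,*
$$|\mathsf Eg(X,Z)-\psi|\le\gamma\psi,\qquad\mathsf E|g(X,Z)|\le C\psi.$$
*Here $\psi=\psi_\theta(q_x(\lambda))$, the score $X$ has parameter $\lambda$, and $Z\sim\mathrm{Poi}(\gamma\lambda)$ is independent of $X$.*

**Proof.** Put $\kappa=\gamma^3/7$ and $q=q_x(\lambda)$. Define $\lambda_0$ by $q_x(\lambda_0)=\theta$. Since $q_x(\lambda)\le\lambda$, we have $\lambda_0\ge\gamma$. Note that $\psi=(1-\theta)q$ for $\lambda\le\lambda_0$, that $\psi=\theta(1-q)$ for $\lambda>\lambda_0$, and that always $\psi\ge\gamma\min\{q,1-q\}$.

Let $J$ be the set of integers $y\ge0$ with $|y-\lambda_0|\le\sqrt{\lambda_0/\kappa}$. At $\lambda=\lambda_0$ we have $\mathsf P(Y\notin J)\le\kappa$. It follows that $\lfloor x\rfloor\in J$. Otherwise $\{Y\notin J\}$ would contain one of the events $\{X>x\}$ and $\{X\le x\}$, and both have probability at least $\gamma$ at $\lambda_0$.

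Put
$$E^+=\{X>x,\ Y\in J\},\qquad E^-=\{X\le x,\ Y\in J\},\qquad q^\pm=\mathsf P(E^\pm).$$
With $\hat v$ from Lemma 4.2, define
$$g=(1-\theta)\,1_{E^+}\big(1-\hat v(Z)\big)+\theta\,1_{E^-}\,\hat v(Z).$$

The diameter of $J$ is at most $d$. So the likelihood ratio of $\lambda$ to $\lambda_0$ varies over $J$ by a factor of at most $1/\rho$. Both $E^\pm$ have probability at least $\gamma/2$ at $\lambda_0$. Therefore
$$\rho\,(q^++q^-)\le\frac2\gamma\min\{q^+,q^-\}\le\frac{2\psi}{\gamma^2}.\tag{8}$$
This is trivially true also for $\lambda=0$.

We pass from $\mathsf Eg=(1-\theta)q^+(1-\mathsf E\hat v)+\theta q^-\mathsf E\hat v$ to $\psi$ in three steps.

First, replace $\mathsf E\hat v$ by $v$. By Lemma 4.2 and (8), the change is at most $2\kappa\psi/\gamma^2$.

Second, replace $v$ by $1\{\lambda>\lambda_0\}$. This matters only if $0<\sqrt\lambda-\sqrt{\lambda_0}<\kappa$. In that range (F3) gives
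$$|q^+-\theta|\le2\kappa,\qquad|q^--(1-\theta)|\le2\kappa,\qquad\psi\ge\gamma^2/2.$$
So the change is at most $|(1-\theta)q^+-\theta q^-|\le2\kappa\le4\kappa\psi/\gamma^2$.

Third, compare what remains with $\psi$. For $\lambda\le\lambda_0$ it is $(1-\theta)q^+$. Given $X>x$, the event $Y\notin J$ means $Y>\max J$. By (F2), its conditional probability is at most its value at $\lambda_0$, which is at most $\kappa/\gamma$. Hence $(1-\kappa/\gamma)\psi\le(1-\theta)q^+\le\psi$. For $\lambda>\lambda_0$, the same argument with $Y<\min J$ gives $(1-\kappa/\gamma)\psi\le\theta q^-\le\psi$.

The total error is at most $7\kappa\psi/\gamma^2=\gamma\psi$. Finally, the second inequality of Lemma 4.2 gives $\mathsf E|g|\le\psi+C\rho\,(q^++q^-)$, and (8) completes the proof. $\square$

The case $\lambda=0$ shows that $g$ vanishes for a node seen in neither sample, so sums of $g$ can be computed without knowing $n$. Jackson's polynomial can be taken to be a convolution with a fixed kernel, so $g_{x,\theta}$ depends measurably on $x$.

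### 4.3 Summation over the nodes

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are a constant $C$ and a statistic $\hat W$, computed from $k$, the scores and the control counts $Z_j\sim\mathrm{Poi}(\eta\lambda_j)$, such that*
$$\mathsf P\big(|\hat W-W|>\eta W+t\big)\le Ce^{-t/C}\qquad\text{for all }t\ge0.$$
*The constant does not depend on $n$, $k$ or $\lambda_1,\dots,\lambda_n$.*

**Proof.** Choose $\gamma\le\eta/21$ with $1/\gamma$ an integer, and thin the control counts to mean $\gamma\lambda_j$. Let $\Theta=\{\gamma,2\gamma,\dots,1-\gamma\}$. Put
$$G_\theta(x)=\sum_jg_{x,\theta}(X_j,Z_j),\qquad\hat W=\max_{\theta\in\Theta}\Big[G_\theta(\hat x)+(1-\theta)\big(A(\hat x)-D(\hat x)\big)\Big].$$
Write $S(x)=\bar A(x)+\bar D(x)$. For fixed $x$, let $\Delta(x)$ be the largest absolute deviation from the mean among $A(x)$, $D(x)$ and the $G_\theta(x)$, $\theta\in\Theta$.

*A fixed threshold.* Each of these variables is a sum of bounded independent terms. By Lemma 4.3 and (5), its variance is at most a constant times $S(x)$. So (F1) gives
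$$\mathsf P\big(\Delta(x)>\gamma S(x)+t\big)\le C'e^{-(S(x)+t)/C'}.\tag{9}$$
One node contributes a bounded amount to each sum, and the other nodes are independent of it. After enlarging $C'$, the bound (9) therefore also holds conditionally on $X_j=x$, for any $j$.

*The random threshold.* The threshold $\hat x$ is either $1$ or one of the scores above $1$. On $(1,\infty)$ the laws of the scores add up to the measure $dF$, where $F=\bar A-\bar D$ is continuous and nondecreasing. Since $S\ge|F|$, a union bound gives
$$\mathsf P\big(\Delta(\hat x)>\gamma S(\hat x)+t\big)\le C'e^{-t/C'}\Big(1+\int_1^\infty e^{-|F|/C'}\,dF\Big)\le C'(1+2C')\,e^{-t/C'}.\tag{10}$$

*The error.* By (6), the function $\bar A-f(\theta)$ is nonnegative and vanishes somewhere in $[0,1]$. It is convex, and it equals $\bar D$ at $0$ and $\bar A$ at $1$. From its zero, move towards the farther end of $[0,1]$, which is at distance at least $1/2$. We meet a point of $\Theta$ within distance $\gamma$. By convexity,
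$$\bar A-2\gamma S\le\max_\Theta f\le\bar A.$$

Evaluate everything at $\hat x$, outside the event in (10). By Lemma 4.3 and (5), each bracket in the definition of $\hat W$ is within $\gamma S+3\Delta$ of $f(\theta)$. Also $|W-\bar A|\le\Delta$. Hence
$$|\hat W-W|\le3\gamma S+4\Delta\le7\gamma S+4t.$$
By (3), $S\le2W+2\Delta\le2W+2\gamma S+2t$, and so $S\le3(W+t)$. Thus $|\hat W-W|\le\eta W+5t$. Rescaling $t$ completes the proof. $\square$

## 5 Optimal stopping for the relaxed solution

We increase $m$ geometrically until $\hat W$ is small. The control sample of one stage becomes part of the main sample of the next. If $l$ is too small to absorb the additive error in Theorem 4.1, we pool several independent copies of the experiment.

Let $\alpha,\eta,\delta\in(0,1/2]$ and $l=\alpha k$. Put
$$\gamma=\eta/6,\qquad m_i=\frac k2(1+\gamma)^{i-1},\qquad r_i=\Big\lceil\frac{C_0\log(2i/\delta)}l\Big\rceil,$$
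where $C_0=C_0(\eta)$ is fixed in the proof. A *stream* is a sequence of independent runs attached to the points of a unit-rate Poisson process.

**Algorithm 5.1 (MC End Point with error control).** For $i=1,2,\dots$ do the following.

1. Extend the first $r_i$ independent streams up to time $m_{i+1}$.
2. Treat each pair (node, stream) as a separate node. Take its score from $[0,m_i]$ and its control count from $(m_i,m_{i+1}]$.
3. Form the basket of Algorithm 2.1 with $r_ik$ in place of $k$. Compute the estimate $\hat W_i$ of its number of errors, using Theorem 4.1 with $\gamma$ in place of $\eta$.
4. If $\hat W_i\le(1-3\gamma)r_il$, stop.

On stopping, let $f_j$ be the fraction of the $r_i$ copies of node $j$ that lie in the basket. Lay intervals of lengths $f_j$ end to end. Return the nodes whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $(0,1)$.

The last step is systematic sampling. It returns at most $k$ nodes and includes node $j$ with probability $f_j$. When $r_i=1$, it returns the ordinary End Point basket.

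**Theorem 5.1.** *For every $\eta\in(0,1/2]$ there is $C$ such that the following holds for every graph, seed and damping parameter, every $k$ with $\pi_k>\pi_{k+1}$, and all $\alpha,\delta\in(0,1/2]$. Put*
$$l=\alpha k,\qquad\bar m=m^*\big((1-\eta)l\big),\qquad L=\log\frac{\log(8\bar m/k)}\delta.$$

*(i) Algorithm 5.1 stops almost surely, and $\mathsf EM_0\ge(1-\alpha)k$.*

*(ii) With probability at least $1-\delta$ it uses $T\le(1+\eta)\lceil CL/l\rceil\,\bar m$ runs. If $l\ge CL$, then*
$$\mathsf P\Big(T\le(1+\eta)\,m^*\big((1-\eta)l\big),\ M_0\ge(1-\alpha)k\Big)\ge1-\delta.$$

*(iii) Every end point method, even one that knows $\pi_1,\dots,\pi_n$, satisfies*
$$\mathsf P\Big(T<(1-\eta)\,m^*\big((1+\eta)l\big),\ M_0\ge(1-\alpha)k\Big)\le5e^{-\eta^2l/4}.$$

**Proof.** Regard all stages as defined, whether or not they are reached. Let $W_i$ be the number of errors of the pooled basket at stage $i$, and put
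$$t_i=\gamma r_il,\qquad\delta_i=\gamma\Big(\frac\delta{2i}\Big)^2.$$
Then $\sum_i\delta_i\le\gamma\delta/4$. Let $C_1\ge1$ be the constant of Theorem 4.1 for accuracy $\gamma$. Since $2i/\delta\ge4$, we can choose $C_0\ge1$, depending only on $\eta$, so that for all $i$
$$C_1^2e^{-t_i/C_1}\le\delta_i,\qquad4e^{-\gamma t_i/3}\le\delta_i.$$
By Theorem 4.1, the variable $\xi_i=(|\hat W_i-W_i|-\gamma W_i-t_i)_+$ satisfies
$$\mathsf P(\xi_i>0)\le\delta_i,\qquad\mathsf E\xi_i\le\delta_i.$$

(i) Suppose $m_i>\bar m$. Pooling multiplies both $\bar A$ and $\bar D$ by $r_i$. So the pooled value of $w$ is $r_iw(m_i)$, which is at most $(1-6\gamma)r_il$ by Lemma 3.1(ii). The proof of Lemma 3.1(i) applies to arbitrary Poisson means and gives
$$\mathsf P\big(W_i>(1-5\gamma)r_il\big)\le4e^{-\gamma t_i/3}\le\delta_i.$$
Outside this event, and if $\xi_i=0$, we have
$$\hat W_i\le(1+\gamma)(1-5\gamma)r_il+\gamma r_il\le(1-3\gamma)r_il.$$
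So the algorithm stops by stage $i$ with probability at least $1-2\delta_i$. In particular, it stops almost surely.

If it stops at any stage $i$, then
$$(1-\gamma)W_i\le\hat W_i+t_i+\xi_i\le(1-2\gamma)r_il+\xi_i.\tag{11}$$
Given the pooled basket, the expected number of errors in the output is $k-\sum_{j\le k}f_j=W_i/r_i$. Since $1/r_i\le l$, inequality (11) yields
$$(1-\gamma)\,\mathsf EW\le(1-2\gamma)l+l\sum_i\mathsf E\xi_i\le(1-\gamma)l.$$

(ii) Let $I$ be the first index with $m_I>\bar m$. By Lemma 3.1(ii), $\bar m\ge k/2=m_1$. Hence
$$m_I\le(1+\gamma)\bar m,\qquad I\le2+\frac{\log(2\bar m/k)}{\log(1+\gamma)}.$$
Since $L\ge1$, it follows that $r_I\le\lceil CL/l\rceil$ for a suitable $C=C(\eta)$.

The number of runs in the first $I$ stages is Poisson with mean $r_Im_{I+1}\ge r_Il$. It exceeds $1+\gamma$ times its mean with probability at most $e^{-\gamma t_I/3}\le\delta_I$. So, except with probability $\sum_i\delta_i+2\delta_I\le\delta$, all $\xi_i$ vanish, the algorithm stops by stage $I$, and
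$$T\le(1+\gamma)^3r_I\bar m\le(1+\eta)r_I\bar m.$$
If $l\ge CL$, then $r_1=\dots=r_I=1$, and (11) gives $W\le l$ on the same event.

(iii) Take $m<m^*((1+\eta)l)$, so that $w(m)>(1+\eta)l$. Supply the method with a Poisson number of runs with mean $m$, and return the empty basket if it asks for more. The supply is below $(1-\eta)m$ with probability at most $e^{-\eta^2m/2}$.

Apply Lemma 3.1(iii), and then Lemma 3.1(i) with $t=w(m)-l$. Since $t\ge\eta l$ and $w(m)\le t(1+\eta)/\eta$, we obtain
$$\mathsf P\big(T\le(1-\eta)m,\ W\le l\big)\le4e^{-\eta^2l/4}+e^{-\eta^2m/2}.$$
Let $m$ increase to $m^*((1+\eta)l)$, which is at least $k-(1+\eta)l\ge l/2$. $\square$

Parts (ii) and (iii) show that, when $l/L$ is large, not knowing the PageRank values costs asymptotically nothing.

For small $l\ge1$ the comparison is weaker. With $\eta=1/2$, the rule uses $O(L)\,m^*(l/2)$ runs with probability at least $1-\delta$. By Lemma 3.1, every end point method makes at least $l/16$ errors on average from a Poisson sample with mean below $m^*(l/2)$.

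The constant $C(\eta)$ produced by our proof is very large, and we make no claim about the practical performance of the rule for short lists.

**Illustrating example (cont.):** Here $\bar m=O(1/\pi_k)$ and $1/\pi_k\le n^{1+\nu}$, so $L=O(\log\log n)$ for fixed $\delta$. Once $k$ exceeds a constant times $\log\log n$, Algorithm 5.1 uses $O(1/\pi_k)$ runs. It is not told $\pi_k$, $\nu$, or that the values follow a power law.

## 6 Application to local graph algorithms

Theorem 5.1 compares methods that see only end points. On particular graphs, complete paths or push operations can do better. We now show that their worst-case gain is bounded by a small absolute constant.

A *local algorithm* starts from the seed and learns the degrees of every node it meets for free. One *request* returns either a specified entry of the in- or out-neighbour list of a node already met, or a uniformly random node. The algorithm returns a basket of nodes it has met. To make in-links useless we pad the in-neighbour lists, a familiar device in lower bounds for PageRank (see, e.g., [5, 14]).

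**Theorem 6.1.** *Fix $c\in[1/2,1)$, $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2)$. Let $k\to\infty$ and $ka\to0$, and put*
$$Q^*=\frac c{1-c}\,\frac{\log(1/(ka))}{a\phi(\varepsilon)}.$$
*Consider directed graphs of arbitrary size with $\pi_k\ge a$ and $\pi_{k+1}\le(1-\varepsilon)a$.*

*(i) On all these graphs, MC End Point attains $M_0\ge(1-\alpha)k$ with probability $1-o(1)$, using $(1+o(1))Q^*$ requests on average.*

*(ii) Fix $\zeta>0$. Every local algorithm making at most $(1/e-\zeta)Q^*$ requests attains $M_0\ge(1-\alpha)k$ with probability $o(1)$ on one of these graphs.*

**Proof.** (i) A run makes $c/(1-c)$ moves on average. Apply (4) with $l=\alpha k/2$, and then Lemma 3.1(i).

(ii) Let $t=\lfloor1/(1-c)\rfloor\ge2$. Choose rationals $a'\ge a/c^t$ and $b'\le(1-\varepsilon)a/c^t$ that are asymptotic to these bounds. Let $p$ be the vector of Theorem 3.1(ii) with parameters $k-1$, $a'$ and $b'$.

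Create one *target* for each entry of $p$, with a loop as its only out-link. From the seed draw $N_1$ internally disjoint paths of $t$ links, of which $N_1p_j$ end at target $j$. Add new in-neighbours to the targets, each with one out-link and no in-link, until all targets have in-degree $N_2$. Finally, add $N_3$ isolated nodes with loops. Choose the names and the orders of all lists uniformly at random.

The seed has PageRank $1-c$, target $j$ has PageRank $c^tp_j$, and every other node has at most $1/N_1$. For large $N_1$ the graph belongs to our class. Its top-$k$ nodes are the seed and the first $k-1$ targets.

Let $Q$ be the budget. Choose $N_1$, $N_2$ and $N_3$ sufficiently large, in this order. With probability $1-o(1)$, every random node returned is isolated, and every in-neighbour returned at a target is one of the added nodes. Such answers can be simulated without knowing which target carries which entry of $p$.

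On this event, the algorithm reaches the end of a path only by requesting all its $t$ links. It thus sees at most $Q/t$ path ends. These are sampled without replacement, and they are within total variation distance $Q^2/N_1=o(1)$ of independent samples from $p$.

Up to an event of probability $o(1)$, the algorithm is therefore an end point method for $p$ with $T\le Q/t$. Keep only the targets in its answer, and drop one if there are $k$ of them. A successful answer becomes a basket for the top $k-1$ entries of $p$ with at most $\alpha k$ errors.

By Theorem 3.1(ii), for fixed $\eta\le1/2$ the threshold for $p$ satisfies
$$t\,m^*\big((1+\eta)\alpha k\big)\sim t(1-c)c^{t-1}Q^*.$$
We have $1/(t+1)<1-c\le1/t$, and $u(1-u)^{t-1}$ increases on $[0,1/t]$. Hence
$$t(1-c)c^{t-1}\ge\Big(\frac t{t+1}\Big)^t>\frac1e.$$
For small $\eta$, the number $Q/t$ is eventually below $(1-\eta)m^*((1+\eta)\alpha k)$. Theorem 5.1(iii), whose proof applies to any probability vector, shows that the success probability tends to zero. This holds on average over the names and list orders, and hence for some choice of them. $\square$

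## References

[1] K. Avrachenkov, N. Litvak, D. Nemirovsky, E. Smirnova and M. Sokol. Monte Carlo methods for top-k Personalized PageRank lists and name disambiguation. INRIA Research Report 7367, arXiv:1008.3775, 2010.

[2] K. Avrachenkov, N. Litvak, M. Sokol and D. Towsley. Quick detection of nodes with large degrees. arXiv:1202.3261, 2012.

[3] Z. Wei, X. He, X. Xiao, S. Wang, S. Shang and J.-R. Wen. TopPPR: top-k Personalized PageRank queries with precision guarantees on large graphs. SIGMOD, 2018.

[4] D. Shah, T. Choudhury, N. Karamchandani and A. Gopalan. Sequential mode estimation with oracle queries. arXiv:1911.08197, 2019.

[5] X. Jiang, H. Liu, S. Luo and X. Xiao. Near-optimality for single-source Personalized PageRank. Proc. ACM Manag. Data 4(2), Article 110, 2026.

[6] C. Bertram, M. V. Jensen, M. Thorup, H. Wang and S. Yan. Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.

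[7] M. L. Eaton. Some optimum properties of ranking procedures. Ann. Math. Statist. 38, 1967.

[8] S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. Ann. Math. Statist. 27, 1956.

[9] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. Ann. Statist. 46, 2018.

[10] C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 1999.

[12] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 2011.

[13] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Trans. Inform. Theory 61, 2015.

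[14] C. Bertram, M. V. Jensen, M. Thorup, H. Wang and S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.
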